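# High-Dimensional Structured Bandits: Adaptive Inference and the Price of Unknown Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study confidence intervals for the index $x^\top\beta$ that determines the predicted reward in a sparse structured bandit. An interval must be valid for all $s$-sparse $\beta$, and we ask how short it can be when $\beta$ is in fact $s_0$-sparse. We answer this for linear responses with Gaussian noise and Gaussian contexts of unknown, well-conditioned covariance, a setting that contains ordinary sparse regression. The answer covers every $x$, with the noise level known or unknown. We assume that the dimension $d$ is polynomial in, and polynomially larger than, the number of rounds $n$, that $s\lesssim n/\log^3n$, and that $s_0\le\sqrt d$. Our bounds match up to a factor $n^{o(1)}$, which is polylogarithmic when $s\le\sqrt d$ or $x$ is a typical context. The lower bound holds for every policy, and the upper bound uses only the data of an exploration-free policy. Partial adaptation turns out to be possible. For some $x$, our interval, which takes exponential time to compute, is polynomially shorter than the low-degree barrier of Xie and Huang (2026).

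## 1 Introduction

Bandit algorithms set prices and assign treatments from high-dimensional descriptions of individuals. When the model is structured, every action carries information about a common sparse parameter $\beta\in\mathbb R^d$, and deliberate exploration can be dropped. Li, Chen, Cai and Jordan (2020) analyze such an exploration-free method, the Phased LASSO Bandit. One attraction of the method is that it never needs to know the sparsity of $\beta$.

A decision maker also wants to know how far a prediction can be trusted. For an individual with features $x$, this calls for a confidence interval for $x^\top\beta$. Li et al. (2020) propose a debiased interval for this purpose, but do not study whether its length is optimal. Here the sparsity cannot be ignored. To guarantee coverage one has to assume an upper bound $s$, and a safe bound is usually much larger than the true sparsity $s_0$. This raises the question of how much length the cautious choice costs.

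In the regression problems with unknown design covariance and noise level that Cai and Guo (2017) solved, nothing is gained from $s_0\ll s$: the interval must be as long as if $\beta$ had $s$ nonzero entries. Xie and Huang (2026) treat general $x$, but their bounds differ polynomially once $s\gg\sqrt n$. They give low-degree evidence that efficient methods cannot improve their upper bound, and leave open whether any method can.

We determine the optimal length, up to subpolynomial factors, for the Gaussian linear instances of the model. Suppose that $d$ is polynomial in $n$ and polynomially larger than $n$, that $s\lesssim n/\log^3n$, and that $s_0\le\sqrt d$. Put $d_*=d$ if the noise level is unknown and $d_*=n$ if it is known, and let

$$
q_k=\operatorname{median}\big\{s_0,\ \sqrt{k\wedge d_*},\ s\big\},\qquad q=q_d,\qquad \eta=\sqrt{sq/n}.
$$

Let $|x|_{(k)}$ be the $k$-th largest absolute entry of $x$. After $n$ rounds, the optimal length is, up to a factor $n^{o(1)}$,

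$$
\Psi(x)=\frac1{\sqrt n}\max_{1\le k\le d}|x|_{(k)}\tau_k,\qquad 
\tau_k=\min\Big\{\sqrt k\,(1+\eta),\ \sqrt s\,(\sqrt{q_k}+\eta)\Big\}. \tag{1}
$$

There are three contributions. First, we construct an interval of length $O(\Psi\log^3n)$ from the data of an exploration-free phased policy. The construction allows smooth nonlinear links and sub-Gaussian features, given a rate-optimal pilot estimate. Its main step inverts an arbitrary well-conditioned covariance on sparse vectors, although that covariance cannot be estimated in operator norm. This step takes exponential time.

Second, in the Gaussian linear instances we show that no policy and no interval improve on (1) by more than $n^{o(1)}$. Exploration therefore does not change the rate.

Third, (1) shows that partial adaptation is possible. Take $d=n^{3/2}$, $s=n^{2/3}$, $s_0=1$, unknown noise level, and a flat unit vector $x$ with $n$ nonzero entries. Up to logarithms, the earlier lower and upper bounds are $n^{-1/2}$ and $n^{-1/3}$, and the optimal length is $n^{-5/12}$. For a single coefficient with $s_0\le\sqrt n\le s\le\sqrt d$, knowing only the noise level changes the optimal length from $s/n$ to $\sqrt s/n^{3/4}$.

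### 1.1 Related works

Exploration-free contextual bandits are studied by Bastani et al. (2021) and, under sparsity, by Li et al. (2020) and Oh et al. (2021). Inference from adaptively collected high-dimensional data is studied by Deshpande et al. (2023) and Shen et al. (2026). The debiasing technique goes back to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Cai, Cai and Guo (2021) extend it to arbitrary $x$.

We use the adaptivity framework of Cai and Guo (2017). They assume $s\le d^{1/2-c}$ and treat flat $x$ with at most $O(s)$, or many more than $s^2$, nonzero entries. The closest work is Xie and Huang (2026), who study the testing version for every $x$ under the same sparsity restriction. Their bounds match up to logarithms when $s\lesssim\sqrt n/\log d$. For larger $s$, they obtain matching bounds for special $x$, and for covariances that are sparse spiked or known and diagonal. We assume only a bounded spectrum and allow $s>\sqrt d$. Splitting $x$ by magnitude, and combining debiased with plug-in intervals, is their idea.

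Other ingredients also have precedents.

- Estimating the loss of a pilot follows Nickl and van de Geer (2013) and Cai and Guo (2018). The thresholds $\sqrt d$ and $\sqrt n$ are familiar from detection (Ingster et al., 2010).
- Our use of a fresh batch at each iteration resembles the golfing scheme of Gross (2011).
- Moment matching is due to Lepski et al. (1999) and Cai and Low (2011). Sparse signals are confounded with a change of location or scale in Cai and Jin (2010), Carpentier and Verzelen (2019) and Kotekal and Gao (2024).
- Kong and Valiant (2018) and Lu (2026) prove lower bounds for dense regression that come from an unknown covariance.

## 2 Structured Bandits and Honest Intervals

In round $t$ the agent sees a context, drawn independently from a fixed distribution, and takes an action $a_t$. The two determine a feature vector $z_t\in\mathbb R^d$, and the agent observes

$$
y_t=f(a_t,z_t^\top\beta)+\varepsilon_t ,
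$$

where the link $f$ is known. The expected reward is a known function of $a_t$ and $z_t^\top\beta$. An interval for $x^\top\beta$ therefore gives simultaneous confidence sets for the response and the reward at the feature $x$, over all actions. We call the following two models the *Gaussian instances*. In both, the noise is independent $N(0,\sigma^2)$.

**Dynamic pricing with linear demand.** The context is $z_t\sim N(0,\Sigma)$, the action is a price, and $y_t=z_t^\top\beta-a_t+\varepsilon_t$. The pairs $(z_t,y_t+a_t)$ form an ordinary regression sample, so our results apply to sparse linear regression.

**Linear contextual bandits.** The context consists of $K$ independent $N(0,\Sigma)$ vectors, with $K$ fixed. The action selects one of them as $z_t$, and $y_t=z_t^\top\beta+\varepsilon_t$.

### 2.1 The adaptive length

For a constant $M>1$, let

$$
\Theta(s)=\big\{(\beta,\Sigma,\sigma):\ \|\beta\|_0\le s,\ M^{-1}I\preceq\Sigma\preceq MI,\ 0<\sigma\le M\big\}.
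$$

When the noise level is known, we also impose $\sigma=1$.

**Definition 2.1 (Adaptive length).** Fix $\alpha\in(0,1/2)$ and $x\ne0$. An interval is *honest* if it covers $x^\top\beta$ with probability at least $1-\alpha$ throughout $\Theta(s)$. Define

$$
\mathcal L^*(x)=\inf\ \sup_{\Theta(s_0)}\mathbb E[\text{length}],
$$

where the infimum is over all policies for $n$ rounds and all honest intervals.

A new context is independent of the past, so treating $x$ as fixed amounts to conditioning on it. Throughout, $L=\log n$, and for a fixed $\kappa\in(0,1/2)$ we assume

$$
n^{1+\kappa}\le d\le n^{1/\kappa},\qquad 1\le s_0\le s\le \frac n{\kappa L^3},\qquad s_0\le\sqrt d. \tag{2}
$$

Constants $c,C$ depend only on $\kappa,\alpha,K,M$ and the constant $M_1\ge1$ of Section 4. All statements are for $n$ larger than such a constant. Multiplying $n$ by a constant changes $\Psi$ by at most a constant factor and preserves (2), with a smaller $\kappa$.

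## 3 An adaptive inference algorithm

A phased policy keeps its decision rule fixed within each episode, so the observations of an episode are i.i.d. given the past. The algorithm reads these observations and does not alter any decision. In this section and in Theorem 4.1, $n$ is the length of the last completed episode.

Let $\widehat\beta$ be a pilot estimate from earlier episodes, truncated to its $s$ largest entries. Put $\delta=\beta-\widehat\beta$ and $\rho=L\sqrt{s/n}$. With $\dot f$ the derivative in the second argument, define

$$
\Gamma=\mathbb E\big[\dot f(a,z^\top\widehat\beta)zz^\top\big],\qquad 
\psi_i=z_i\{y_i-f(a_i,z_i^\top\widehat\beta)\}.
$$

Split the episode into three parts of size $\lfloor n/3\rfloor$. Let $\bar\psi_1,\bar\psi_2$ be the averages of $\psi_i$ over the first two. Cut the third into $J=\lceil2M_1^4L\rceil$ equal folds, and let $\widehat\Gamma_0,\dots,\widehat\Gamma_{J-1}$ be the empirical versions of $\Gamma$ on these folds. For a matrix $B$, write

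$$
\|B\|_{[s]}=\max\{u^\top Bv:\ \|u\|_2=\|v\|_2=1,\ \|u\|_0\le2s,\ \|v\|_0\le2s\}.
$$

Algorithm 1 runs the Neumann series for $\Gamma^{-1}B$. Each term is estimated in the weak norm $\|\cdot\|_{[s]}$ but is forced to contract in operator norm. The estimation errors then add up without being propagated.

> **Algorithm 1: Sparse inverse**
>
> **Input:** a matrix $B_0=B$ with $d$ rows, at most $d$ columns, and $\|B\|_{\rm op}\le1$.
>
> Set $\vartheta=1-1/(2M_1^4)$. For $j=0,\dots,J-1$, compute
> $$B_{j+1}\in\arg\min_{\|B'\|_{\rm op}\le\vartheta^{j+1}}\big\|B'-(I-M_1^{-3}\widehat\Gamma_j)B_j\big\|_{[s]}.$$
>
> **Output:** $\operatorname{Inv}(B)=M_1^{-3}\sum_{j<J}B_j$.

For a matrix $W$ with $k$ columns, define

$$
\widehat N(W)=\sqrt{\langle W^\top\bar\psi_1,W^\top\bar\psi_2\rangle_+}+Lk^{1/4}/\sqrt n .
$$

This is an upper confidence bound for $\|W^\top\mathbb E\psi\|_2$. If $\sigma^2=\mathbb E\varepsilon^2$ is known, let $\widehat D$ be the mean squared residual of $\widehat\beta$ on the first part, minus $\sigma^2$.

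Algorithm 2 cuts $x$ into blocks. On each block it either debiases the pilot, or certifies that the pilot's error on that block is small. Below, $C_0$ is a sufficiently large constant, $x_A$ is $x$ with the entries outside $A$ set to zero, and $W_A$ consists of the columns of $W$ indexed by $A$.

> **Algorithm 2: Adaptive online inference**
>
> **Once per episode:** compute $W=\operatorname{Inv}(I_d)$ and
> $$\widehat R=\begin{cases}\rho\wedge C_0\widehat N(I_d),&\sigma\text{ unknown},\\ \rho\wedge C_0(\widehat D_++L/\sqrt n)^{1/2},&\sigma\text{ known}.\end{cases}$$
>
> **For each arriving $x$:** rank the coordinates by decreasing $|x_i|$, and group the ranks into the blocks $[2^l,2^{l+1})$, $l\ge0$. For each block $A$ with $x_A\neq0$, let $w=\operatorname{Inv}(x_A/\|x_A\|_2)$, and let $I_A$ be the shorter of the intervals
> $$\|x_A\|_2\,w^\top\bar\psi_1\ \pm\ \|x_A\|_2\big(L/\sqrt n+C_0\rho\widehat R\big), \tag{3}$$
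> $$0\ \pm\ \sqrt{2s}\,\|x_A\|_\infty\min\big\{\widehat R,\ \widehat N(W_A)+C_0\rho\widehat R\big\}. \tag{4}$$
>
> **Output:** $\mathrm{CI}(x)=x^\top\widehat\beta+\sum_AI_A$.

The algorithm uses $s$ but not $s_0$.

## 4 Length analysis

The first two conditions concern one observation of the episode, given the past.

**Condition 4.1 (Noise and features).** $\mathbb E[\varepsilon\mid a,z]=0$ and $\mathbb E[\varepsilon^4\mid a,z]\le M_1$. For every unit vector $u$, $\mathbb E\exp\{(u^\top z)^2/M_1^2\}\le2$.

**Condition 4.2 (Informative actions).** $0\le\dot f\le M_1$, $|\ddot f|\le M_1$, and $\mathbb E[\dot f(a,z^\top\beta)zz^\top]\succeq I/M_1$.

**Condition 4.3 (Pilot).** With probability at least $1-1/n$, $\|\widehat\beta-\beta\|_2\le M_1\sqrt{(\|\beta\|_0\vee1)\log d/n}$.

**Theorem 4.1 (Coverage and length).** *Assume (2), Conditions 4.1–4.3 and $\|\beta\|_0\le s$. For every $x$, the interval $\mathrm{CI}(x)$ covers $x^\top\beta$ with probability at least $1-C/\log n$. If moreover $\|\beta\|_0\le s_0$, its expected length is at most $C\,\Psi(x)\log^3n$.*

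### 4.1 Minimax optimality

Call $x$ *spread* if $|x|_{(\lfloor d/2\rfloor)}\ge\|x\|_\infty/\log n$.

**Theorem 4.2 (The adaptive length).** *Consider either Gaussian instance, with known or unknown noise level, and assume (2). For every $x\neq0$,*

$$
e^{-C\sqrt{\log n}}\,\Psi(x)\ \le\ \mathcal L^*(x)\ \le\ C\,\Psi(x)\log^3n .
$$

*If $sq\le d$, or if $x$ is spread, the lower bound improves to $c\,\Psi(x)/\log^7n$. The upper bound is attained by Algorithm 2 on the data of the phased greedy Lasso policy.*

The condition $sq\le d$ holds whenever $s\le\sqrt d$.

### 4.2 Corollary for coefficients and typical contexts

**Corollary 4.1.** *In the setting of Theorem 4.2, suppose $s\ge\sqrt n$. Then $\mathcal L^*(x)$ has the following orders. The column for $e_1$ holds up to the factors in Theorem 4.2. The last column holds up to logarithms, with probability tending to one over $x\sim N(0,\Sigma)$, for any $M^{-1}I\preceq\Sigma\preceq MI$.*

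| | $x=e_1$ | typical context |
|---|---|---|
| $\sigma$ unknown, $s\le\sqrt d$ | $s/n$ | $s/\sqrt n$ |
| $\sigma$ unknown, $s>\sqrt d$ | $\sqrt s\,d^{1/4}/n$ | $\sqrt s\,d^{1/4}/\sqrt n$ |
| $\sigma$ known | $\sqrt{s(s_0\vee\sqrt n)}/n$ | $\sqrt{s(s_0\vee\sqrt n)/n}$ |

The first row agrees with the earlier results. For a typical context, the usual debiased length is $\|x\|_2/\sqrt n\asymp\sqrt{d/n}$. An interval of that length is polynomially too long when $sq\le d^{1-c}$, and it cannot be honest when $sq\ge d^{1+c}$.

**Remark 1.** Only the call $\operatorname{Inv}(I_d)$ needs exponential time. For a single column, Algorithm 1 solves convex programs whose objective is computed by sorting. If the minimum in (4) is replaced by $\widehat R$, the expensive call disappears, and Theorem 4.1 holds with $q$ in place of $q_k$. This version already attains every rate in Corollary 4.1.

### 4.3 Corollary for tests

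**Corollary 4.2.** *In the setting of Theorem 4.2, let $\sigma$ be unknown and $\sqrt n\le s\le\sqrt d$. Let $x$ be a unit vector with $k$ nonzero entries of equal magnitude, where $s\le k\le s^2$. Then, up to logarithms,*

$$
\mathcal L^*(x)\asymp\min\left\{\frac sn,\ \sqrt{\frac{s}{kn}}\Big(\sqrt{s_0}+k^{1/4}+\frac s{\sqrt n}\Big)\right\}. \tag{5}
$$

*Moreover, for every $t_0$ there is a test of $x^\top\beta=t_0$ that has level $\alpha$ on $\Theta(s)$ and power tending to one on $\Theta(s_0)$, at separation $\log^4n$ times the right side of (5).*

For such $x$, the low-degree barrier of Xie and Huang (2026) is $\min\{s/n,\ s/\sqrt{kn}\}$ up to logarithms. The example in Section 1 shows that (5) can be polynomially smaller. Their barrier can therefore be crossed statistically with no structural assumption on $\Sigma$ beyond its bounded spectrum. Under the low-degree heuristic, this is a statistical–computational gap. Their result is not used in our proofs.

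## 5 Summary

For Gaussian linear structured bandits in the range (2), formula (1) gives the price of not knowing the sparsity, for every $x$ and up to $n^{o(1)}$. An exploration-free policy pays no more than this price. We have not determined the exact logarithmic factors. The lower bound concerns intervals and linear links, and it does not cover $s_0>\sqrt d$ or $d\asymp n$.

## 6 Proof

Vector norms without a subscript are Euclidean. We use standard sub-Gaussian, Bernstein and Wishart inequalities, for which see Vershynin (2018).

### 6.1 Proof of Theorem 4.1

Condition on the past, and suppose that the event in Condition 4.3 holds. Then $\delta$ is $2s$-sparse and $\|\delta\|\le\rho=o(1)$. Let $\mu=\mathbb E\psi$. Taylor's formula and Conditions 4.1–4.2 give

$$
\frac{I}{2M_1}\preceq\Gamma\preceq M_1^3I,\qquad \|\mu-\Gamma\delta\|\le C\|\delta\|^2\le C\rho\|\delta\|,\qquad \operatorname{Cov}(\psi)\preceq CI. \tag{6}
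$$

For example, $|u^\top(\mu-\Gamma\delta)|\le M_1\mathbb E|u^\top z|(z^\top\delta)^2$ for every unit vector $u$. It follows from (6) that $c\|\delta\|\le\|\mu\|\le C\|\delta\|$.

**Lemma 6.1.** *For each fixed input $B$, we always have $\|\operatorname{Inv}(B)\|_{\rm op}\le C$. With probability at least $1-1/d$, $\|B-\Gamma\operatorname{Inv}(B)\|_{[s]}\le C\rho$.*

*Proof.* The first claim follows from $\|B_j\|_{\rm op}\le\vartheta^j$.

Let $T=I-M_1^{-3}\Gamma$, so that $\|T\|_{\rm op}\le\vartheta$. Then $TB_j$ is feasible at step $j$, and

$$
\|B_{j+1}-TB_j\|_{[s]}\le2\|(\widehat\Gamma_j-\Gamma)B_j\|_{[s]}.
$$

The matrix $B_j$ is independent of fold $j$. For fixed unit vectors $u,v$, the variable $\dot f(a,z^\top\widehat\beta)(u^\top z)(z^\top B_jv)$ has sub-exponential norm at most $C\vartheta^j$. Take $1/4$-nets of the unit spheres on all supports of size at most $2s$. These give at most $e^{Cs\log d}$ pairs $(u,v)$. By Bernstein's inequality, with probability at least $1-d^{-2}$ the right side above is at most $C\vartheta^j\sqrt{Js\log d/n}\le C\vartheta^j\rho$. Finally,

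$$
\Gamma\operatorname{Inv}(B)=\sum_{j<J}(I-T)B_j=B-B_J+\sum_{j<J}(B_{j+1}-TB_j),
$$

and $\|B_J\|_{[s]}\le\vartheta^J\le1/n$. □

**Lemma 6.2.** *Let $W$ be fixed, with $k$ columns and $\|W\|_{\rm op}\le C$. Then*

$$
\mathbb P\{\widehat N(W)<\|W^\top\mu\|\}\le C/L^2,\qquad \mathbb E\widehat N(W)\le C\|\delta\|+2Lk^{1/4}/\sqrt n .
$$

*Proof.* Let $Y=\langle W^\top\bar\psi_1,W^\top\bar\psi_2\rangle$ and $N=\|W^\top\mu\|$. Then $\mathbb EY=N^2$ and, by (6), $\operatorname{Var}Y\le C(N^2/n+k/n^2)$. Also

$$
(\sqrt{Y_+}-N)^2\le\min\{|Y-N^2|,\ (Y-N^2)^2/N^2\}.
$$

Use the first bound if $N^2\le\sqrt k/n$, and the second otherwise. In both cases $\mathbb E(\sqrt{Y_+}-N)^2\le C\sqrt k/n$, which gives the two claims. □

*Coverage.* With probability $1-C/L^2$ we have $\|\delta\|\le\widehat R$. For unknown $\sigma$ this follows from Lemma 6.2. For known $\sigma$, the statistic $\widehat D$ has variance at most $C/n$ and mean $\mathbb E\{f(a,z^\top\beta)-f(a,z^\top\widehat\beta)\}^2$. This mean is at most $C\|\delta\|^2$, and at least $c\|\mu\|^2$ by the Cauchy–Schwarz inequality. Chebyshev's inequality gives the claim.

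Fix a block $A$ and put $u=x_A/\|x_A\|$. The outputs of Algorithm 1 are independent of $\bar\psi_1,\bar\psi_2$. We have

$$
u^\top\delta-w^\top\bar\psi_1=(u-\Gamma w)^\top\delta+w^\top(\Gamma\delta-\mu)+w^\top(\mu-\bar\psi_1).
$$

By Lemma 6.1, (6) and Chebyshev's inequality, this is at most $C\rho\|\delta\|+L/\sqrt n$ in absolute value, with probability $1-C/L^2$. Hence (3) covers $x_A^\top\delta$.

Next suppose $\delta_A\ne0$, and let $v=\delta_A/\|\delta_A\|$. Both $\delta$ and $v$ are $2s$-sparse, so Lemma 6.1 and (6) give

$$
\|\delta_A\|=\delta^\top v\le\delta^\top\Gamma Wv+C\rho\|\delta\|\le\|W_A^\top\mu\|+C\rho\|\delta\|.
$$

Since $|x_A^\top\delta|\le\sqrt{2s}\|x_A\|_\infty\|\delta_A\|$, Lemma 6.2 shows that (4) also covers $x_A^\top\delta$ with probability $1-C/L^2$. A union bound over the $O(L)$ blocks proves the coverage claim.

*Length.* If $\|\beta\|_0\le s_0$, then $\|\delta\|\le L\sqrt{s_0/n}$. For both choices of $\widehat R$,

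$$
\mathbb E\widehat R\le C\min\{\rho,\ \|\delta\|+Ld_*^{1/4}/\sqrt n\}\le CL\sqrt{q/n},
$$

and therefore $\rho\,\mathbb E\widehat R\le CL^2\eta/\sqrt n$.

The block that starts at rank $k$ has at most $k$ entries, each at most $|x|_{(k)}$ in absolute value. For this block, $\min\{\mathbb E\widehat R,\mathbb E\widehat N(W_A)\}\le CL\sqrt{q_k/n}$. Thus (3) and (4) yield the two terms of $\tau_k$, and $I_A$ has expected length at most $CL^2|x|_{(k)}\tau_k/\sqrt n$. Summing over the blocks gives $CL^3\Psi$.

If the pilot fails, (4) still bounds the total length by $CL^2s\|x\|_\infty/\sqrt n\le CL^2s\Psi$. This happens with probability at most $1/n$. □

### 6.2 Three lemmas for the lower bound

The lower bound has two parts. We hide a shift of $x^\top\beta$ behind a chain of latent factors, which produces a dense $\beta$. We then round that vector to a sparse one in a way the data cannot detect. The first lemma does the rounding.

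**Lemma 6.3.** *Let $\ell\ge1$ be an integer, let $0<\bar\theta\le h\le1/(2\ell\sqrt n)$, and put $V=2\ell^2h\bar\theta$. Suppose $nV\le1/2$. There are laws $\nu^0$ and $\nu_\theta$, $|\theta|\le\bar\theta$, on $[-n^{-1/2},n^{-1/2}]$ with mean zero, variance at most $V$, and the same first $\ell$ moments, such that*

$$
\nu^0(\zeta\ne0)\le nV,\qquad \nu_\theta(\theta+\zeta\ne0)\le\bar\theta/h+nV .
$$

*If $\ell=1$, then $\nu^0$ is the point mass at zero.*

*Proof.* Let $R_\theta$ be the law of $h\operatorname{sign}(\theta)\xi-\theta$, where $\xi\sim\text{Bernoulli}(|\theta|/h)$. It has mean zero, and its moments satisfy $|m_j(\theta)|\le\bar\theta h^{j-1}$ for $j\ge2$.

V. A. Markov's inequality says that the $j$-th coefficient of a polynomial of degree at most $\ell$ is bounded by $\ell^j/j!$ times its supremum norm on $[-1,1]$. After rescaling, the Hahn–Banach and Riesz theorems give signed measures $\omega_j$ on $[-n^{-1/2},n^{-1/2}]$ with

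$$
\int\zeta^i\,d\omega_j=\mathbb 1(i=j)\quad(0\le i\le\ell)
$$

and total variation at most $(\ell\sqrt n)^j$. Averaging $\omega_j$ with $(-1)^j$ times its reflection makes $|\omega_j|$ symmetric.

Let $\omega=\sum_{j=2}^\ell\bar\theta h^{j-1}|\omega_j|$. Its mass $p_0$ is at most $nV$. With $\delta_0$ the point mass at zero, set

$$
\nu^0=(1-p_0)\delta_0+\omega,\qquad 
\nu_\theta=(1-p_0)R_\theta+\Big\{\omega-(1-p_0)\sum_{j=2}^\ell m_j(\theta)\omega_j\Big\}.
$$

The measure in braces is nonnegative and has mass $p_0$. The moments of orders $0,\dots,\ell$ agree by construction. For $\ell\ge2$ the common variance is at most $p_0/n\le V$. For $\ell=1$ we have $\omega=0$, and the variance is at most $h\bar\theta$. □

Let $\phi_\mu$ be the $N(\mu,I_n)$ density, and put $\|g\|_*^2=\int|g|^2/\phi_0$. The corresponding inner product satisfies $\langle\phi_\mu,\phi_{\mu'}\rangle_*=e^{\mu^\top\mu'}$.

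**Lemma 6.4.** *Let $\|y\|\le2\sqrt n$. Let $\nu,\nu'$ be laws on $[-n^{-1/2},n^{-1/2}]$ with second moments at most $V$ and the same first $\ell\ge1$ moments. Then*

$$
\Big\|\int\phi_{\mu+\zeta y}\,(\nu-\nu')(d\zeta)\Big\|_*\le C2^{-\ell}nVe^{\|\mu\|^2}.
$$

*Moreover, $\|\phi_\mu-\phi_{\mu'}\|_*\le\|\mu-\mu'\|\exp(\|\mu\|^2\vee\|\mu'\|^2)$.*

*Proof.* The map $\zeta\mapsto\phi_{\mu+\zeta y}$ extends to an entire function with norm $\exp(\|\mu+\zeta y\|^2/2)$. Cauchy's estimate on $|\zeta|=2/\sqrt n$ bounds the norm of its $j$-th Taylor coefficient by $e^{16+\|\mu\|^2}(\sqrt n/2)^j$. The $j$-th moments of $\nu$ and $\nu'$ agree for $j\le\ell$, and differ by at most $2Vn^{1-j/2}$ for $j>\ell$. Summing proves the first claim.

For the second claim, the derivative of $\phi_\mu$ in a unit direction has squared norm at most $(1+\|\mu\|^2)e^{\|\mu\|^2}\le e^{2\|\mu\|^2}$. □

For the last lemma, we recall some facts about a $\tfrac12$-strongly log-concave law $P$ on a convex set (Bakry et al., 2014; Saumard and Wellner, 2014). Its marginals are $\tfrac12$-strongly log-concave, and its centered linear functionals are sub-Gaussian with an absolute constant. If $\log(dP'/dP)$ is $\lambda$-Lipschitz, the log-Sobolev and Talagrand inequalities give $W_2(P,P')\le2\lambda$.

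**Lemma 6.5.** *Let $0<b\le1/4$, $D\ge ne^{\sqrt L}$ and $m=1+\lceil3L/\log(D/n)\rceil$. Let $g_0,\dots,g_{m-1}$ be independent $N(0,I_n)$ vectors, each conditioned to have norm at most $2\sqrt n$. For $1\le j<m$, put $H_j=b(g_{j-1}+g_j)$. Given these vectors, let $O_1,\dots,O_{m-1}$ be independent, where $O_j$ has $D_j\le2D$ independent $N(0,I_n+H_jH_j^\top/D)$ columns.*

*With probability $1-o(1)$, the law of $g_{m-1}$ given $(g_0,O_1,\dots,O_{m-1})$ is $\tfrac12$-strongly log-concave, and its mean has norm at most $1$.*

*Proof.* Write $O_jO_j^\top=D_jI+DE_j$. We have $\|H_j\|^2\le n$, so the Wishart bound gives $\max_j\|E_j\|_{\rm op}\le C\sqrt{n/D}$ with probability $1-o(1)$. Up to a constant, the log-likelihood of $H_j=H$ is

$$
F_j(H)=\frac{D_j}2\Big\{\frac r{1+r}-\log(1+r)\Big\}+\frac{H^\top E_jH}{2(1+r)},\qquad r=\frac{\|H\|^2}D .
$$

The function in braces has first derivative bounded by $r$ and second derivative bounded by $1$, in absolute value. Hence, on $\|H\|\le\sqrt n$,

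$$
\|\nabla^2F_j\|_{\rm op}\le6r+C\|E_j\|_{\rm op}\le\epsilon_n:=C\sqrt{n/D}.
$$

On the product of the balls, the posterior density of $(g_1,\dots,g_{m-1})$ is proportional to

$$
\exp\sum_{j=1}^{m-1}\big\{F_j(b(g_{j-1}+g_j))-\|g_j\|^2/2\big\}.
$$

It is $\tfrac12$-strongly log-concave, and it is the law of a Markov chain started at $g_0$. Each transition law is a marginal of a conditional law, so it is also $\tfrac12$-strongly log-concave.

Changing $g_{j-1}$ from $g$ to $g'$ changes the log-density of $g_j$ by an $\epsilon_n\|g-g'\|$-Lipschitz function. Each transition therefore contracts $W_2$ by the factor $2\epsilon_n\le(n/D)^{1/3}$. If the chain starts at $0$, its final mean is $0$, because every $F_j$ is even. From the actual starting point, the final mean has norm at most $2\sqrt n\,(n/D)^{(m-1)/3}\le1$. □

### 6.3 Proof of Theorem 4.2

*Upper bound.* Use episodes of doubling length. In each episode, act greedily on the Lasso estimate from the preceding one. By round $n$, the last two completed episodes have lengths at least $n/8$.

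For any decision rule, $|u^\top z|$ lies between the minimum and the maximum of the absolute values of $K$ independent $N(0,u^\top\Sigma u)$ variables, with $K=1$ for pricing. This gives Conditions 4.1–4.2.

For i.i.d. sub-Gaussian rows with second moment matrix at least $cI$, Gaussian noise with $\sigma\le M$, and $s\log d=o(n)$, the Lasso with penalty $C\sqrt{\log d/n}$ has error at most $C\sqrt{\|\beta\|_0\log d/n}$ with probability at least $1-d^{-2}-e^{-cn}$ (Bickel et al., 2009; Rudelson and Zhou, 2013). Truncation to $s$ entries at most doubles this error. So Condition 4.3 holds, and Theorem 4.1 applies.

*Lower bound.* Any policy can be simulated from $Kn$ independent regression observations. It therefore suffices to treat a regression sample of size $n$. We first take $\sigma$ unknown. Steps 1–4 work with either value of $d_*$, and use $q\le\sqrt d$, which follows from (2). All $o(\cdot)$ terms are uniform in $x,s_0,s,d$.

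**Step 1: choice of coordinates.** By symmetry, assume $x_1\ge\dots\ge x_d\ge0$. The sequence $\tau_k$ is nondecreasing and $\tau_k/\sqrt k$ is nonincreasing. Also $\sqrt{sq}\le\tau_d\le2\sqrt{sq}\le2s$.

If $s\le L^7$, comparing $\beta=0$ with $\beta=ce_1/\sqrt n$, at $\Sigma=I$ and $\sigma=1$, gives $\mathcal L^*\ge cx_1/\sqrt n\ge c\Psi/L^7$. From now on assume $s>L^7$.

Choose $k\le d/2$ with $x_k\tau_k\ge\sqrt n\,\Psi/(2L)$. For spread $x$, take $k=\lfloor d/2\rfloor$. Otherwise take the smaller of $\lfloor d/2\rfloor$ and a maximizer in (1). Since $x_i\tau_i\le\sqrt n\,\Psi$ for every $i$,

$$
x_i\le3Lx_k\quad(i\ge k/2),\qquad x_i\le2\Psi/\eta\quad(i>d/2). \tag{7}
$$

There are two cases.

- **(a)** If $k\le s$ or $\eta\ge\sqrt{q_k}$, then $\tau_k\le2\sqrt{k\wedge s}\,(1+\eta)$. Let $A=\{1,\dots,\lceil(k\wedge s)/2\rceil\}$ and $\bar\lambda=\infty$.
- **(b)** Otherwise, $\tau_k\le\min\{\sqrt k(1+\eta),2\sqrt{sq_k}\}$. Let $A=\{i:k/2\le i\le k\}$ and $\bar\lambda=L^{-4}\sqrt{sq_k/(nk)}$.

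A spread $x$ falls under (b).

**Step 2: the priors.** Given a vector $v$ and a matrix $\Lambda\succeq I$, generate an observation by

$$
y\sim N(0,1),\qquad z\mid y\sim N(\Lambda v\,y,\ \Lambda).
$$

With $Q=v^\top\Lambda v$, this is the regression model with

$$
\beta=\frac v{1+Q},\qquad \Sigma=\Lambda+\Lambda vv^\top\Lambda,\qquad \sigma^2=\frac1{1+Q}. \tag{8}
$$

Choose $m$, $D$ and $\gamma^*$ as follows.

| Regime | $m$ | $D$ | $\gamma^*$ |
|---|---|---|---|
| I: $sq\le n$ | $0$ | not used | $1/(L\sqrt n)$ |
| II: $n<sq\le d$ | $1$ | $nL$ | $\eta/(L^5\sqrt D)$ |
| III: $sq>d$ | as in Lemma 6.5 | $d/L^2$ if $x$ is spread, $ne^{\sqrt L}$ otherwise | $\eta/(L^5\sqrt D)$ |

We always have $m\le C\sqrt L$, and $m\le C$ for spread $x$. In regimes II and III, $\eta>1$ and $s>\sqrt n$.

*The covariance.* Let $u_0=\mathbb 1_A/\sqrt{|A|}$, and call $A$ block $0$. If $m\ge1$, choose $m$ disjoint *chain blocks* of $d'=\lfloor d/(4m)\rfloor$ coordinates among those with $i>d/2$. Each of their coordinates is independently *active* with probability $p=D/d'\le1/2$. The vector $u_j$ has independent $N(0,1/D)$ entries at the active coordinates of block $j$, and is zero elsewhere. Thus $\mathbb E\|u_j\|^2=1$ and $\operatorname{Var}\|u_j\|^2\le3/D$. The matrix $U=(u_0,\dots,u_m)$ satisfies $\|U\|_{\rm op}\le2$ with probability $1-o(1)$.

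Fix $0<b\le1/4$ with $1+16b^2<M$. For independent standard normal $g_j$, let $S$ be the covariance matrix of

$$
(H_0,\dots,H_m)=b\,(g_0,\ g_0+g_1,\ \dots,\ g_{m-2}+g_{m-1},\ g_{m-1}). \tag{9}
$$

When $m=0$, put $H_0=0$ and $S=0$. The matrix $S$ is tridiagonal, its off-diagonal entries are $b^2$, and $\|S\|_{\rm op}\le4b^2$. Both priors use $\Lambda=I+USU^\top$.

*The dense shift.* Let $\lambda=(\lambda_0,\dots,\lambda_m)^\top$ solve $(I+S)\lambda=(0,\dots,0,\gamma)^\top$. Then $\|\lambda\|\le|\gamma|$. By Cramer's rule, $\lambda_0=\gamma(-b^2)^m/\det(I+S)$, and the determinant is at most $2^{m+1}$. We may therefore choose $|\gamma|\le\gamma^*$ so that

$$
\lambda_0=\min\{\bar\lambda,\lambda^*\},\qquad \lambda^*=\tfrac12\gamma^*(b^2/2)^m .
$$

Put $\Delta=\lambda_0u_0^\top x$, so that $\Delta\ge\lambda_0\sqrt{|A|}\,x_k$.

In regimes I and II, $\lambda^*\ge c(1+\eta)/(L^6\sqrt n)$. In regime III with spread $x$, $\lambda^*\ge c\bar\lambda$. In the rest of regime III, $\lambda^*\ge e^{-C\sqrt L}(1+\eta)/\sqrt n$. The bounds on $\tau_k$ in (a) and (b) now give

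$$
\Delta\ge c\Psi/L^7\ \text{ if $sq\le d$ or $x$ is spread},\qquad \Delta\ge e^{-C\sqrt L}\,\Psi\ \text{ always}. \tag{10}
$$

*The rounding.* The two priors use

$$
v^0=\zeta^0,\qquad v^1=U\lambda+\zeta^1 .
$$

Given $U$, the coordinates are drawn independently from Lemma 6.3, with $\zeta^0_i\sim\nu^0$ and $\zeta^1_i\sim\nu_{(U\lambda)_i}$, using the parameters below. At all other coordinates, $\zeta_i^0=\zeta_i^1=0$.

- At an active chain coordinate with $|(U\lambda)_i|\le\bar\theta$, take $\ell=1$, $\bar\theta=\eta/(L^4D)$ and $h=L^2D\bar\theta/s$. The variance bound is $V_1=2q/(L^6nD)$. Since $\bar\theta=L\gamma^*/\sqrt D$, every active coordinate satisfies $|(U\lambda)_i|\le\bar\theta$ with probability $1-o(1)$.
- On $A$ in case (b), take $\bar\theta=\lambda_0/\sqrt{|A|}$ and $h=L^2|A|\bar\theta/s$. Take $\ell=1$ if $q_k\le\sqrt k$. Otherwise $q_k=s_0$, and we take $\ell=\lceil2L\rceil$. The variance bound is $V_0=2\ell^2L^2\lambda_0^2/s$, and $n|A|V_0\le2\ell^2q_k/L^6$. In case (a), put $V_0=0$.

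In both items, $\bar\theta\le h\le1/(L^2\sqrt n)$ and $nV=O(L^{-4})$, so Lemma 6.3 applies. We record that

$$
n\gamma^2+n\mathbb E\|\zeta^0\|^2+n\mathbb E\|\zeta^1\|^2=O(q/L^2). \tag{11}
$$

**Step 3: the priors are admissible and separated.** The vector $v^0$ is zero unless $\ell>1$ on $A$. In that case $\mathbb E\|v^0\|_0\le n|A|V_0=o(s_0)$.

Each rounded block contributes $O(s/L^2)$ nonzero entries to $v^1$ in expectation. In case (a), the block $A$ contributes at most $\lceil s/2\rceil$. By (11), $\|v^0\|$ and $\|v^1\|$ are $o_P(1)$, and hence so is $Q$. It follows from (8) that the two priors lie in $\Theta(s_0)$ and $\Theta(s)$, respectively, with probability $1-o(1)$.

We have $\mathbb Ex^\top v^0=0$ and $\mathbb Ex^\top v^1=\Delta$. By (7), the block $A$ contributes variance at most

$$
9L^2x_k^2|A|V_0\le CL^6\Delta^2/s=o(\Delta^2).
$$

By (7) and (11), the chain blocks contribute at most $C(\Psi/\eta)^2q/n=C\Psi^2/s$. They are present only when $s>\sqrt n$, so (10) shows that this is also $o(\Delta^2)$. Thus

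$$
x^\top\beta=o_P(\Delta)\ \text{ under the first prior},\qquad x^\top\beta=\Delta+o_P(\Delta)\ \text{ under the second}. \tag{12}
$$

**Step 4: the data laws are close.** The definition of $\lambda$ gives

$$
\Lambda v^0=\zeta^0+USU^\top v^0,\qquad \Lambda v^1=\zeta^1+\gamma u_m+US(U^\top v^1-\lambda). \tag{13}
$$

We pass from one data law to the other by three changes, each of total variation $o(1)$.

*(i) Drop the last term of each expression in (13).* Changing $\Lambda v$ by $e$, with $\Lambda$ fixed, costs Kullback–Leibler divergence at most $n\|e\|^2/2$. The $j$-th entry of $U^\top v^1-\lambda$ is $\lambda_j(\|u_j\|^2-1)+u_j^\top\zeta^1$. Hence

$$
n\mathbb E\|U^\top v^1-\lambda\|^2\le3n\gamma^2/D+nV_0+mnV_1=o(1), \tag{14}
$$

where only the term $nV_0$ is present if $m=0$. Similarly, $n\mathbb E\|U^\top v^0\|^2\le nV_0=o(1)$. This justifies the change.

Now let $y,g_j,H_j\in\mathbb R^n$ collect the $n$ independent copies of the response and of the variables in (9). The $i$-th column of the design, for $i$ in block $j$, is

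$$
Z_i=\zeta_iy+(u_j)_i\widetilde H_j+w_i,\qquad w_i\sim N(0,I_n). \tag{15}
$$

Here $\widetilde H_j=H_j$, except that $\widetilde H_m=H_m+\gamma y$ under the second prior. The remaining columns are pure noise. At a cost of $o(1)$, condition $y$ and every $g_j$ to have norm at most $2\sqrt n$. Then $\|\widetilde H_j\|\le\sqrt n$.

*(ii) Replace $\zeta^1$ by $\zeta^0$ under the second prior.* Reveal $y$ and all the $g_j$. The columns (15) are then independent. On $A$, subtract the known vector $(u_0)_i\widetilde H_0$.

With $\zeta^0$, every column has density at least $\phi_0/2$. Its $\chi^2$-divergence is therefore at most twice the squared $\|\cdot\|_*$-distance. For $\xi\sim N(0,1/D)$ we have $\mathbb Ee^{n\xi^2}\le2$. By Lemma 6.4 and Minkowski's inequality, the sum of the $\chi^2$-divergences is at most

$$
C4^{-\ell}|A|(nV_0)^2+Cmd'p^2(nV_1)^2\le C\,\frac{4^{-\ell}\ell^4q_k^2}{L^{12}k}+C\,\frac{m^2q^2}{L^{12}d}.
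$$

The first term occurs only in case (b), and it is $o(1)$ by the choice of $\ell$. The second is $o(1)$ because $q^2\le d$. This sum bounds the Kullback–Leibler divergence of the product laws.

*(iii) Replace $\gamma$ by $0$.* In regime I, the divergence is at most $Cn\gamma^2=o(1)$.

In regime II, keep $y$ and $g_0$ revealed. Recall that $\zeta^0$ vanishes on the chain blocks. By the second part of Lemma 6.4, the sum of the $\chi^2$-divergences over block $1$ is at most

$$
Cd'p^2n\gamma^2/D\le Csq/(L^{10}d)=o(1).
$$

In regime III, reveal instead $y$, $g_0$, the active sets of blocks $1,\dots,m-1$, and all columns outside block $m$. Their joint law does not depend on $\gamma$. With probability $1-o(1)$, each of these active sets has at most $2D$ elements and Lemma 6.5 applies. The conditional law of $g=g_{m-1}$ is then $\tfrac12$-strongly log-concave, with mean $\bar g$ of norm at most $1$.

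We compare block $m$ with pure noise. Let $g'$ be a conditionally independent copy of $g$. Put $H=bg+\gamma y$, $H'=bg'+\gamma y$ and $r=H^\top H'$, so that $|r|\le n\le D/2$. For independent $\xi,\xi'\sim N(0,1/D)$, we have $\mathbb Ee^{\xi\xi'r}=(1-r^2/D^2)^{-1/2}\le1+r^2/D^2$. Therefore

$$
1+\chi^2\le\mathbb E\big(1+p^2r^2/D^2\big)^{d'}\le\mathbb E\exp(r^2/d').
$$

Now write

$$
r=b(g-\bar g)^\top H'+b\bar g^\top H'+b\gamma\,y^\top(g'-\bar g)+b\gamma\,y^\top\bar g+\gamma^2\|y\|^2 .
$$

This shows that $r$ has sub-Gaussian norm at most $C(\sqrt n+n\gamma^2)$. By (2), (11) and $q\le\sqrt d$, this norm is $o(\sqrt{d'})$. Hence $\chi^2=o(1)$. The same argument applies with $\gamma=0$, so the two laws of block $m$ are within $o(1)$ of each other.

We have shown that the two data laws are within $o(1)$ in total variation. By (12) and honesty, under the first prior the interval contains both a point below $\Delta/4$ and a point above $\Delta/2$ with probability at least $1-2\alpha-o(1)$. This remains true after conditioning the prior on $\Theta(s_0)$. Hence $\mathcal L^*(x)\ge c\Delta$, and (10) completes the proof for unknown $\sigma$.

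**Step 5: known noise level.** Carry out Steps 1–4 with $d_*=n$. We first arrange that, under both priors, $Q$ is within $o_P(n^{-1/2})$ of the same number $\bar Q$.

We have $Q=\|v\|^2+(U^\top v)^\top S(U^\top v)$. The entries of $v$ are independent, and those that are random satisfy $\sum_i\mathbb Ev_i^4=o(1/n)$. This follows from (11), the bound $|\zeta_i|\le n^{-1/2}$, and $\sum_i\mathbb E(u_j)_i^4=3/D$ for $j\ge1$. Together with (14), it gives $Q=\bar Q^i+o_P(n^{-1/2})$ under the prior that uses $v^i$, where

$$
\bar Q^0=\mathbb E\|v^0\|^2\ \le\ \bar Q^1=\mathbb E\|v^1\|^2+\lambda^\top S\lambda=O\big(q/(nL^2)\big).
$$

If $q\le\sqrt n$, take $\bar Q=0$.

Otherwise $q=s_0>\sqrt n$, and we take $\bar Q=\bar Q^1$. On $\lfloor d/4\rfloor$ unused coordinates with $i>d/2$, give $v^0$ i.i.d. symmetric entries in $\{0,\pm n^{-1/2}\}$. Let the expected number of nonzero entries be $n(\bar Q^1-\bar Q^0)=o(s_0)$. This makes $Q=\bar Q+o_P(n^{-1/2})$ under the first prior as well. By Lemma 6.4, it costs divergence $o(s_0^2/d)=o(1)$. By (7), it adds variance $O(\Psi^2/s)=o(\Delta^2)$ to $x^\top v^0$. So Steps 3 and 4 remain valid.

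Now multiply the responses by $\sqrt{1+Q}$. By (8), the noise level becomes $1$, and (12) is preserved. Multiplying by the constant $\sqrt{1+\bar Q}$ instead changes the data law, given the parameters, by divergence at most $Cn(Q-\bar Q)^2=o_P(1)$. The two data laws therefore remain within $o(1)$, and $\mathcal L^*(x)\ge c\Delta$ as before. □

### 6.4 Proofs of the corollaries

*Proof of Corollary 4.1.* We have $\Psi(e_1)=(1+\eta)/\sqrt n$, and $\eta\ge1$ when $s\ge\sqrt n$.

Let $x\sim N(0,\Sigma)$. Write $x$ as an $N(0,I/M)$ vector plus an independent Gaussian vector, and condition on the latter. Hoeffding's inequality gives $|x|_{(\lfloor d/2\rfloor)}\ge c$ with probability tending to one. Also $\|x\|_\infty\le C\sqrt L$ with probability tending to one. On these events $x$ is spread, and $c\sqrt{sq/n}\le\Psi(x)\le C\sqrt{Lsq/n}$. Substituting the value of $q$ gives the table. □

*Proof of Corollary 4.2.* Here $q=s$, $q_k=s_0\vee\sqrt k$ and $\Psi=\tau_k/\sqrt{kn}$, which gives (5). Reject when $t_0\notin\mathrm{CI}(x)$. The level follows from the coverage in Theorem 4.1. At separation $L^4\Psi$, the test accepts only if the interval fails to cover or has length at least $L^4\Psi$. On $\Theta(s_0)$, each of these events has probability $O(1/L)$. □
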